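\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\allowdisplaybreaks

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\mean}{\mathbf{E}}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\capa}{cap}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Multilayer Processes: Sources with a Power-Law Block Entropy
  and Nearly Maximal Joint Entropies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The joint entropy of a stationary process on a finite set of times
  is at most the total block entropy of any intervals that cover this
  set. We show that this covering bound can be nearly attained on all
  finite sets at once. Let $\varphi$ be a concave sublinear function
  that grows at least as fast as some positive power, such as
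  Hilberg's law $\varphi(t)=\lambda t^\beta$ with $0<\beta<1$. For
  each $\epsilon>0$, we construct a stationary binary process whose
  block entropy is asymptotic to $\varphi$ and which attains its
  covering bound up to the factor $1-\epsilon$ on every finite
  set. The process is the output of an infinite stack of randomly
  drawn sliding-block codes. No nonconstant stationary coding of it
  has an asymptotically smaller block entropy. Its long blocks are
  independent, up to a stretched exponential error, whenever the
  covering bound permits this with a fixed margin. In particular, it
  has zero entropy rate and is mixing of all orders. It follows that,
  for block entropy asymptotic to $\lambda t^\beta$, the critical gap
  beyond which two blocks of length $t$ can be asymptotically
  independent is $(2^{1/\beta}-2)t$.
\end{abstract}

\section{Introduction}
\label{secIntroduction}

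In its original form, Hilberg's law \cite{Hilberg90} says that the
entropy of $t$ consecutive letters of a text grows like $t^\beta$ with
$\beta<1$. Such a source has zero entropy rate. The models proposed
for it, random hierarchical association (RHA) processes
\cite{Debowski17} and multiperiodic processes \cite{Debowski23}, rest
on a rigid hierarchy of periods. D\k{e}bowski \cite{Debowski23} asked
whether there is a simple example that is also mixing. Behind this
problem lies a quantitative one. How much dependence does a given
growth of the block entropy force upon a source? We answer this
question for sublinear block entropies that grow at least like a
power.

We use the following notation. Logarithms are binary, an interval is a
finite set of consecutive integers, and $X_A:=(X_t)_{t\in A}$. The
block entropy of a stationary process $X=(X_t)_{t\in\Z}$ is
$H_X(t):=H(X_1,\ldots,X_t)$. Dependence is measured by the total
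correlation
\begin{align}
  \Delta(U_1,\ldots,U_\nu):=\sum_{l=1}^\nu H(U_l)-H(U_1,\ldots,U_\nu),
\end{align}
which is the mutual information for $\nu=2$. For a nondecreasing
function $\varphi\ge0$, the content of a finite set $A\subset\Z$ is
\begin{align}
  C_\varphi(A):=\min\Bigl\{\sum_i\varphi(|J_i|):
  \text{ intervals $J_i$ cover $A$}\Bigr\}.
\end{align}
For $\varphi(t)=t^\beta$ this is the discrete Hausdorff content.
Subadditivity of entropy yields the \emph{covering bound}
\begin{align}
  \label{Covering}
  H(X_A)\le C_{H_X}(A).
\end{align}
This bound forces dependence. For example, if $H_X(t)=\sqrt t$, then
two blocks of length $t$ separated by a gap shorter than $2t$ cannot
be independent. One could expect that stationarity, a binary alphabet,
or finer information inequalities force more. We show that, to the
leading order, they do not.

Let us call $\varphi:[0,\infty)\to[0,\infty)$ a \emph{profile} if it
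is concave and nondecreasing, $\varphi(t)/t\to0$, and
$\varphi(t)\ge t^\alpha$ for some $\alpha>0$ and all large $t$. For
every profile $\varphi$ and every $\epsilon>0$ we construct one
stationary binary process $X$, called a multilayer process, with the
following four properties.
\begin{enumerate}
\item The block entropy satisfies $H_X(t)/\varphi(t)\to1$ (Theorem
  \ref{theoCodings}).
\item For every finite set $A\subset\Z$ we have (Theorem
  \ref{theoAllSets})
  \begin{align}
    \label{Main}
    (1-\epsilon)\,C_{H_X}(A)\le H(X_A)\le C_{H_X}(A).
  \end{align}
  Moreover, $H(X_A)/C_\varphi(A)\to1$ as $n\to\infty$, uniformly over
  finite unions $A$ of intervals of length at least $n$ (Theorem
  \ref{theoCodings}).
\item Every nonconstant stationary coding $Y$ of $X$ satisfies
  $\liminf_{t\to\infty} H_Y(t)/\varphi(t)\ge1$ (Theorem
  \ref{theoCodings}).
\item Fix $\gamma>0$. Let $I_1<\dots<I_\nu$ be any number of disjoint
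  intervals, each longer than a constant that depends on $\gamma$, and
  let $I_{ij}$ be the least interval that contains $I_i\cup I_j$. If
  \begin{align}
    \label{Separated}
    \varphi(|I_{ij}|)\ge(1+\gamma)\sum_{l=i}^j\varphi(|I_l|)
    \quad\text{for all } i<j,
  \end{align}
  then, with a constant $\theta>0$ (Theorem \ref{theoIndependence}),
  \begin{align}
    \label{Independent}
    \Delta(X_{I_1},\ldots,X_{I_\nu})\le\sum_{l=1}^\nu 2^{-|I_l|^\theta}.
  \end{align}
\end{enumerate}

By (\ref{Covering}) and (\ref{Main}), any stationary process $Y$ with
$H_Y\le H_X$ satisfies $(1-\epsilon)H(Y_A)\le H(X_A)$ for all finite
$A$. Thus a single source nearly solves all these maximum entropy
problems. Condition (\ref{Separated}) is sharp up to the margin. If
the opposite inequality holds with $1-\gamma$ for some $i<j$, then
(\ref{Covering}) makes long blocks strongly dependent in every process
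with the profile $\varphi$. Property 4 implies mixing of all
orders. Property 3 contrasts with a multiperiodic process $(K_t)$, for
which the coding $\mathbf 1\{K_t=1\}$ is periodic and has a bounded
block entropy.

The construction is short. We stack infinitely many binary layers,
which become sparser with the height. Each bit is a fixed function of
a window in the layer above. The function is drawn at random once per
layer and is used at all positions. The process $X$ is the bottom
layer. A block of length $t$ is determined by about $t+m_k$ bits of
layer $k$, each carrying about $c_k$ bits of entropy, and we choose
$c_k(t+m_k)$ to be the tangent lines of $\varphi$. The main work is to
show that the entropy of a set is governed by a minimal cut in this
network. The minimal cut then turns out to be the content.

\paragraph{Organization of the article.}

Section \ref{secContext} reviews related work. The construction and
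all proofs are in Section \ref{secMultilayer}. Section
\ref{secConclusion} lists the limitations and open questions.

\section{Research context}
\label{secContext}

Our question comes from the study of sources with a sublinear block
entropy, whereas our method comes from network information theory. We
discuss them in turn.

\subsection{Sublinear block entropy}

\paragraph{Models of Hilberg's law.}

Mixing Santa Fe processes \cite{Debowski12} have a power-law term in
the block entropy on top of a positive entropy rate. The RHA processes
\cite{Debowski17} and the multiperiodic processes \cite{Debowski23}
have zero entropy rate, the latter being ergodic but not mixing.
Interest in such models has grown since Hilberg's law was linked to
neural scaling, see \cite{Debowski25}. These works estimate the
entropy of contiguous blocks rather than of general sets of times.

\paragraph{Entropy dimension.}

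The growth of a sublinear block entropy depends on the partition.
Ferenczi and Park \cite{FerencziPark07} showed that a small change of
the partition can raise its exponent, and they constructed systems of
intermediate growth in the invariant sense of
\cite{KatokThouvenot97}. Lower bounds valid for all nontrivial
partitions were studied in \cite{Blume97,Adams20}. The closest
predecessor of our property 3 is due to Dou, Huang, and Park
\cite{DouHuangPark19}. They built systems in which all nontrivial
partitions have the same entropy dimension, an exponent defined
through sequences of times along which the entropy grows linearly.
Property 3 concerns the asymptotics with the exact constant, and
Theorem \ref{theoSparse} identifies all such sequences for our
process.

\paragraph{Independence at zero entropy rate.}

For each fixed $k$, Flaminio \cite{Flaminio93} constructed a mixing
process of zero entropy rate in which any $k$ symbols are
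independent. Property 4 concerns blocks of unbounded length and
number. We understand mixing in the sense of ergodic theory.
Rosenblatt's strong mixing is impossible for a nonconstant
finite-alphabet process of zero entropy rate. Such a process is
measurable with respect to its tail algebra, which Rosenblatt's
condition makes trivial \cite{Bradley05}.

\subsection{Minimal cuts}

Random functions at the nodes of a network can carry as much
information as the minimal cut allows. This idea is due to Ahlswede,
Cai, Li, and Yeung \cite{ACLY00}, and it was developed for layered
relay networks by Avestimehr, Diggavi, and Tse \cite{ADT11}. The use
of a random codebook to imitate a distribution goes back to Wyner
\cite{Wyner75}. In physics, the Ryu--Takayanagi formula \cite{RT06}
expresses entanglement entropy by a minimal surface. It predicts a
transition in the mutual information of two intervals
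\cite{Headrick10}, and its discrete version holds for random tensor
networks of a large bond dimension \cite{Hayden16}. Formula
(\ref{Main}) can be read as its analogue for stationary sources.
Random rules shared within the layers of a finite tree appear in the
random hierarchy model \cite{Cagnetta24}.

We borrow the general idea from these works but none of their
theorems. Our network is infinite and shift-invariant, so the same
finite random table is reused at infinitely many overlapping
windows. Besides, one draw of the tables has to serve all finite sets
of outputs, however large.

\subsection{Road map of examples}

The table compares the constructions. The column ``codings'' says
whether power-law growth, in the sense of the given reference,
survives every nonconstant coding. A question mark means that we know
of no such result.
\begin{center}
  \begin{tabular}{lccccc}
    class & zero rate & mixing & codings & bound (\ref{Main}) & reference\\
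    \hline
    mixing Santa Fe & no & \checkmark & no & ? & \cite{Debowski12}\\
    multiperiodic & \checkmark & no & no & no & \cite{Debowski23}\\
    uniform dimension & \checkmark & ? & \checkmark & ?
    & \cite{DouHuangPark19}\\
    multilayer & \checkmark & \checkmark & \checkmark & \checkmark
    & this work
  \end{tabular}
\end{center}

\section{Multilayer processes}
\label{secMultilayer}

We first define the processes. Next we bound the probabilities of
patterns by minimal cuts. Then we convert these bounds into statements
about entropy, and finally we work out two examples.

\subsection{Definition}

\subsubsection{Parameters}

Fix a profile $\varphi$ with exponent $\alpha$, an integer
$a\ge12/\alpha$, and a large integer $b$. Layers are indexed by levels
$k\ge b$. Throughout, $b$ is taken so large, depending on $\varphi$
and $a$, that the elementary inequalities between parameters that we
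use hold at all levels. Let $\eta(p):=-p\log p-(1-p)\log(1-p)$.

For the bottom layer we put $m_b:=0$, $c_b:=s_b:=1$, and
$p_b:=1/2$. For $k>b$, let $s_k$ be the largest power of $2$ not
exceeding $k^{a-4}$, and define $m_k$, $c_k$, and $p_k<1/2$ by
\begin{align}
  m_k:=2k^a,\qquad
  c_k:=\sup_{t\ge0}\frac{\varphi(t)}{t+m_k},\qquad
  \eta(p_k)=(1+2k^{-2})c_k.
\end{align}
Since $\varphi$ is sublinear, the sequence $c_k$ decreases to zero, so
we may assume $p_k\le1/4$ for $k>b$. For $k\ge b$ we also put
\begin{align}
  L_k(t):=c_k(t+m_k),\qquad
  r_k:=\frac{m_{k+1}-m_k}{2}+2s_{k+1},\qquad
  R_k:=\sum_{j=b}^{k-1}r_j.
\end{align}
Let $\pi_k$ be the law of independent bits that equal $1$ with
probability $p_k$. For $k>b$, a word $x$ of length $s_k$ is called
\emph{typical} at level $k$ if
\begin{align}
  \label{Typical}
  (1+k^{-2})c_ks_k\le-\log\pi_k(x)\le(1+3k^{-2})c_ks_k.
\end{align}

\begin{lemma}
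  \label{lemParameters}
  The following claims hold for $k>b$.
  \begin{enumerate}
  \item We have $c_km_k\ge k^{12}/2$, $c_ks_k\ge k^8/8$, and
    $p_k\ge c_k/k\ge k^{-a}$.
  \item We have $m_k\le2R_k$ and $2R_k+2s_k\le(1+3k^{-3})m_k$.
  \item We have $L_k\ge\varphi$. There are levels $\kappa(t)\to\infty$
    such that $L_{\kappa(t)}(t)/\varphi(t)\to1$.
  \item The $\pi_k$-probability of atypical words is at most
    $2^{-k^2}$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Taking $t=m_k$ gives $c_km_k\ge\varphi(m_k)/2\ge k^{12}/2$, and we
  have $s_k/m_k\ge k^{-4}/4$. From $\eta(p)\le2\sqrt p$ we get
  $\log(1/p_k)=O(\log k)$. Then $\eta(p)\le p\log(e/p)$ gives
  $p_k\ge c_k/k$. This proves claim 1. Claim 2 follows from
  $2R_k=m_k+4\sum_{j=b+1}^ks_j$.

  The inequality in claim 3 is the definition of $c_k$. Let
  $x\mapsto c(x+m)$ be a supporting line of $\varphi$ at $t$, where
  $c>0$ and $m\ge0$. Since $c\le\varphi(t)/t\to0$ and
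  $c(1+m)\ge\varphi(1)>0$, we have $m\to\infty$ as $t\to\infty$. Choose
  $k=\kappa(t)$ with $m_{k-1}\le m<m_k$. Then $c_k\le c$, so
  $L_k(t)\le(m_k/m_{k-1})\varphi(t)$.

  If $x$ contains $n$ ones then
  $-\log\pi_k(x)-s_k\eta(p_k)=(n-s_kp_k)\log\frac{1-p_k}{p_k}$. As
  $p_k\log\frac{1-p_k}{p_k}\le2c_k$, an atypical word has
  $|n-s_kp_k|>s_kp_k/(2k^2)$. By the Chernoff bound and
  $s_kp_k\ge k^7/8$, this has probability at most
  $2\exp(-k^3/96)\le2^{-k^2}$.
\end{proof}

\subsubsection{Layers}

\begin{definition}[multilayer process]
  \label{defiProcess}
  For $k\ge b$, draw a table $F_k:\{0,1\}^{2r_k+1}\to\{0,1\}$ whose
  entries equal $1$ with probability $p_k$, all entries of all tables
  being independent. Fix the tables. Under the measure $P_K$, layer
  $Z^{(K)}$ has the law $\pi_K$ and the lower layers are given by
  \begin{align}
    \label{Recursion}
    Z^{(k)}_t:=F_k\bigl(Z^{(k+1)}_{t-r_k},\ldots,Z^{(k+1)}_{t+r_k}\bigr),
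    \qquad b\le k<K,\quad t\in\Z.
  \end{align}
  Let $P$ be the limit of a subsequence of $P_K$, $K\to\infty$, along
  which all finite-dimensional distributions converge. The multilayer
  process is $X_t:=Z^{(b)}_t$ under $P$.
\end{definition}

Such a subsequence exists by the diagonal argument. Measure $P$ is
stationary and satisfies (\ref{Recursion}) for all $k$. In particular,
$X_t$ is a function of layer $k$ on $[t-R_k,t+R_k]$. All entropies
below are computed for fixed tables, so the randomness of the tables
contributes nothing to them.

\subsection{Statistics}

\subsubsection{Refreshed layers}

Windows that are atypical or repeated are rare, but not rare enough to
be ignored in bounds for the probabilities of long patterns. Therefore
we first study an auxiliary network that discards them.

A \emph{$k$-cell} is an interval $[is_k,(i+1)s_k)$ of layer $k$. A
\emph{$k$-segment} is an interval $[i4^k,(i+1)4^k)$. Each $k$-segment
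is a union of $j$-cells for every $j\le k+1$ and a union of
$j$-segments for every $j\le k$. Given layer $k+1$, we call site $t$
of layer $k$ \emph{regular} if:
\begin{itemize}
\item[(R1)] its window $[t-r_k,t+r_k]$ lies in one $k$-segment;
\item[(R2)] all subwords of length $s_{k+1}$ of the word in this
  window are typical;
\item[(R3)] the word in this window occurs only once in this segment.
\end{itemize}

The \emph{refreshed network} of height $K$ has the top layer
$\tilde Z^{(K)}:=Z^{(K)}$ with the law $\pi_K$. Layer $\tilde Z^{(k)}$
is computed from $\tilde Z^{(k+1)}$ by (\ref{Recursion}) at regular
sites. Every other site receives a fresh independent bit with the law
$\pi_k$. We write $\tilde P_K$ for the resulting measure. Given layer
$k+1$, the lower refreshed layers are generated on different
$k$-segments separately, independently, and by the same rule.

\subsubsection{Tests and cuts}

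A \emph{test} of level $k$ is an event $B$ that concerns layer $k$. It
has a support, which is a union of $k$-cells contained in one
$k$-segment, and it depends only on the bits in the support. Its
weight is $w(B):=-\log\pi_k(B)$. We admit only the following tests.
\begin{itemize}
\item[(T1)] A given $k$-cell carries a given word; or it carries an
  atypical word ($k>b$); or a given bit in it equals $1$. The support
  is this cell.
\item[(T2)] A given site of layer $k-1\ge b$ that satisfies (R1) is
  not regular. The support is the $(k-1)$-segment of this site.
\item[(T3)] We have $f(x_{t-\ell},\ldots,x_{t+\ell})=y$, where $t$, a
  bit $y$, and a Boolean function $f$ of $2\ell+1\le k$ variables are
  given, and $x$ is the bottom layer computed from layer $k$ by
  (\ref{Recursion}). The support is the union of $k$-cells that meet
  $[t-\ell-R_k,t+\ell+R_k]$, provided it lies in one $k$-segment.
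\end{itemize}
Tests of level $k$ involve only tables $F_b,\ldots,F_{k-1}$, and each
$k$-segment contains at most $2^{4^k}$ of them. A \emph{battery} is a
finite set $\T$ of tests in which tests of the same level have
disjoint supports. We also write $\T$ for the event that the refreshed
layers pass all these tests.

The \emph{parents} of a $k$-cell $u$ are the $(k+1)$-cells at distance
at most $(m_{k+1}-m_k)/2$ from $u$. By the choice of $r_k$, every
parent of $u$ lies in the window of every site of $u$. The
\emph{capacity} of a $k$-cell is $c_ks_k$. We write $\capa(M)$ for the
total capacity of a set $M$ of cells.

\begin{definition}[cut]
  Let $E$ be a finite set of $K$-cells and $T$ a finite set of cells
  of levels at most $K$. A $K$-cell is \emph{shaded} if it belongs to
  $E$. A cell of a lower level is shaded if each of its parents is
  shaded or belongs to $T$. A test is shaded if some cell of its
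  support is shaded. For a battery $\T$ with levels at most $K$, we put
  \begin{align}
    \cut_K(\T,E):=\min_M\Bigl\{\capa(M)
    +\sum_{B\in\T\text{ not shaded}}w(B)\Bigr\},
  \end{align}
  where $M$ ranges over finite sets of cells of levels at most $K$,
  and $T$ consists of $M$ and of all cells in the supports of tests.
\end{definition}

Enlarging $E$ or $T$ can only enlarge the set of shaded cells. Let
$k(B)$ be the level of test $B$ and let
\begin{align}
  e_K(\T):=\sum_{B\in\T}\ \sum_{j=k(B)}^{K-1}2^{-j}
  \le\sum_{B\in\T}2^{1-k(B)}.
\end{align}

\begin{theorem}
  \label{theoCut}
  With probability at least $1-2^{-b}$, the tables are such that for
  all $K\ge b$, all batteries $\T$ with levels at most $K$, all finite
  sets $E$ of $K$-cells, and all $y$,
  \begin{align}
    \label{CutBound}
    \tilde P_K\bigl(\T\bigm|\tilde Z^{(K)}_E=y\bigr)
    \le2^{-\cut_K(\T,E)+e_K(\T)}.
  \end{align}
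\end{theorem}
\begin{proof}
  \emph{Tests of the top level.} Let $\T_0$ consist of the tests of
  levels below $K$. Let $S$ be the set of cells in the supports of the
  other tests, and let $w$ be the total weight of those tests of level
  $K$ whose supports miss $E$. Then
  $\cut_K(\T,E)=w+\cut_K(\T_0,E\cup S)$. Given the bits on $E$, the
  tests of level $K$ are passed with probability at most
  $2^{-w}$. Conditioning further on the bits on $S$, we see that
  (\ref{CutBound}) for $(\T_0,E\cup S)$ implies (\ref{CutBound}) for
  $(\T,E)$. This settles the case $K=b$, where $\T_0$ is empty.

  Now fix $F_b,\ldots,F_{k-1}$ such that (\ref{CutBound}) holds for
  $K=k$. It suffices to show that, outside an event of probability
  $2^{-k-1}$ for $F_k$, it holds for $K=k+1$ and all batteries with
  levels at most $k$.

  \emph{Reduction to one segment.} Split $\T$ and $E$ into parts $\T_i$
  and $E_i$ according to the $k$-segments. The left-hand side of
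  (\ref{CutBound}) is the product of the corresponding probabilities
  for the parts, and $e_{k+1}$ is additive. Taking the union of the
  optimal sets $M$ gives
  $\cut_{k+1}(\T,E)\le\sum_i\cut_{k+1}(\T_i,E_i)$. Hence, after a
  translation, we may assume that $\T$ is nonempty and that $\T$ and
  $E$ lie in $\Lambda:=[0,N)$, where $N:=4^k$. Such a battery has at
  most $kN$ tests, chosen out of at most $kN2^N$. So there are at most
  $2^{N^3}$ triples $(\T,E,y)$ to consider.

  \emph{A high moment.} Fix a triple and let $Q$ be the left-hand side
  of (\ref{CutBound}), viewed as a function of the random table
  $F_k$. Let $\Psi(\zeta)$ be the probability of $\T$ given that the
  refreshed layer $k$ equals $\zeta$ on $\Lambda$. It does not depend
  on $F_k$. Put $q:=N^4$. Draw independent copies $z^1,\ldots,z^q$ of
  layer $k+1$ on $\Lambda$, conditioned to equal $y$ on $E$. Let
  $\zeta^i$ be the refreshed layer $k$ obtained from $z^i$, with the
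  common table $F_k$ and independent fresh bits. Then
  \begin{align}
    \label{Moment}
    \mean Q^q=\mean\prod_{i=1}^q\Psi(\zeta^i).
  \end{align}

  Condition on $z^1,\ldots,z^{i-1}$, on their fresh bits, and on the
  entries of $F_k$ at all words that occur in these copies. This
  determines $\zeta^1,\ldots,\zeta^{i-1}$ and does not affect the law
  of $z^i$ or of the remaining entries. Let $M$ be the set of
  $(k+1)$-cells in $\Lambda$, outside $E$, on which $z^i$ carries a
  typical word that occurs somewhere in $z^1,\ldots,z^{i-1}$. There
  are at most $qN$ such words. Cells enter $M$ independently, so
  (\ref{Typical}) and Lemma \ref{lemParameters} yield
  \begin{align}
    \label{Matches}
    \mean2^{\capa(M)}\le\bigl(1+qN2^{-k^6/8}\bigr)^N\le2^{2^{-k-1}}.
  \end{align}

  Condition also on $z^i$, and let $D$ be the set of $k$-cells in
  $\Lambda$ all of whose parents lie in $E\cup M$. Consider a site
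  $t\in\Lambda$ outside $D$. If it is not regular, it gets a fresh
  bit. If it is regular, its window contains a parent outside
  $E\cup M$. By (R1) and (R2), this parent lies in $\Lambda$ and
  carries a typical word, which therefore does not occur in the
  earlier copies. Hence the entry of $F_k$ used at $t$ has not been
  revealed. By (R3), no other site uses it in the copy $z^i$. It
  follows that the bits of $\zeta^i$ outside $D$ have the law $\pi_k$
  and are independent of the bits on $D$.

  By the inductive hypothesis, the conditional expectation of
  $\Psi(\zeta^i)$ is thus at most $2^{-\cut_k(\T,D)+e_k(\T)}$. Adding
  $M$ to an optimal set for $\cut_k(\T,D)$ shows that
  \begin{align}
    \cut_{k+1}(\T,E)\le\capa(M)+\cut_k(\T,D).
  \end{align}
  We average over $z^i$ using (\ref{Matches}) and apply the result to
  $i=q,q-1,\ldots,1$ in (\ref{Moment}). This gives
  \begin{align}
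    (\mean Q^q)^{1/q}\le2^{-\cut_{k+1}(\T,E)+e_k(\T)+2^{-k-1}}.
  \end{align}
  Since $e_{k+1}(\T)\ge e_k(\T)+2^{-k}$, the Markov inequality shows
  that (\ref{CutBound}) fails for our triple with probability at most
  $2^{-q2^{-k-1}}\le2^{-2N^3}$. The union bound over the triples gives
  $2^{-N^3}\le2^{-k-1}$.
\end{proof}

From now on, we fix tables for which (\ref{CutBound}) holds, and $X$
denotes the resulting multilayer process. We will only need
$E=\emptyset$, for which we write $\cut_K(\T)$. A single test $B$ of
level $k$ can be shaded only if $M$ contains a cell of a higher
level. Hence
\begin{align}
  \label{Single}
  \tilde P_K(B)\le2^{2^{1-k}}\max\bigl\{\pi_k(B),2^{-k^8/8}\bigr\}.
\end{align}

\subsubsection{Coupling}

Run the true and the refreshed network from the same top layer
$K$. Let $\sigma$ be an independent shift, uniform on $[0,4^K)$.

\begin{lemma}
  \label{lemCoupling}
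  For $b\le k\le K$ and $t\in\Z$, the probability that
  $Z^{(k)}_{t+\sigma}\ne\tilde Z^{(k)}_{t+\sigma}$ is at most $2^{-k}$.
\end{lemma}
\begin{proof}
  Site $t+\sigma$ of layer $j<K$ violates (R1) with probability at
  most $2r_j4^{-j}$. Consider now a site that satisfies (R1). Under
  $\pi_{j+1}$, condition (R2) fails with probability at most
  $(2r_j+1)2^{-j^2}$.

  If (R2) holds and (R3) fails, then the first $s_{j+1}$ bits of the
  window form a typical word that also starts at one of fewer than
  $4^j$ other positions. Fix that position. Given all bits to the left
  of the later of the two occurrences, only one word can produce the
  repetition, even if the occurrences overlap. This word has to be
  typical. So the event in question has $\pi_{j+1}$-probability at
  most $4^j2^{-j^8/8}$.

  Applying (\ref{Single}) to test (T2), we find that site $t+\sigma$
  of the refreshed layer $j$ is irregular with probability at most
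  $3^{-j}$. The two networks agree at site $t+\sigma$ of layer $k$ if,
  for $k\le j<K$, all sites of the refreshed layer $j$ within distance
  $R_j$ are regular. It remains to note that
  $\sum_{j\ge k}(2R_j+1)3^{-j}\le2^{-k}$.
\end{proof}

We will use the lemma as follows. If $U$ and $\tilde U$ are vectors of
bits whose $i$-th coordinates differ with probability at most
$\delta_i\le1/2$, then
\begin{align}
  \label{Transfer}
  |H(U|\sigma)-H(\tilde U|\sigma)|\le H(U\oplus\tilde U)
  \le\sum_i\eta(\delta_i).
\end{align}
For the true network the shift does not change entropies, by
stationarity. Bounds on entropies of finitely many bits that hold
under $P_K$ for all large $K$ pass to the limit $P$.

\subsection{Information}

\subsubsection{Cuts and covers}

Two deterministic lemmas connect cuts with the content. A \emph{tent}
of height $j$ is given by an interval $J$ of layer $j$ and has the cost
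$c_j|J|$. Its \emph{trace} on layer $k\le j$ is $J$ with $(m_j-m_k)/2$
sites removed at each end. If this trace has length $n>0$, the cost
equals $c_j(n+m_j-m_k)$. In particular, a tent with a bottom trace of
length $n>0$ costs $L_j(n)$.

\begin{lemma}
  \label{lemTents}
  Consider the shading by a finite set $T$ of cells, with
  $E=\emptyset$. There is a family of tents with total cost at most
  $\capa(T)$ and with the following property. Each interval that is a
  union of $k$-cells, each shaded or in $T$, lies in the trace of
  exactly one tent on layer $k$. If the interval contains a shaded
  cell, this tent has height greater than $k$.
\end{lemma}
\begin{proof}
  Start with one tent for each cell of $T$. Suppose that two tents of
  heights $j\ge j'$ have nonempty traces on some layer whose union is
  an interval. Replace them with the tent of height $j$ that has this
  union as its trace. The new tent contains both old ones on every
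  layer. The total cost does not grow, because $c_j\le c_{j'}$ and a
  trace is never longer than the top of its tent.

  When no more merging is possible, every interval covered by traces
  on a layer lies in exactly one of them. By downward induction on
  $k$, every shaded $k$-cell lies in the trace of a tent of height
  greater than $k$. Indeed, its parents form an interval covered by
  traces, so they lie in one tent, and the trace of this tent on layer
  $k$ contains the cell.
\end{proof}

The second lemma is the discrete one-dimensional Frostman lemma, cf.\
\cite{Mattila95}, followed by rounding.

\begin{lemma}
  \label{lemFrostman}
  Let $\psi\ge0$ be concave and nondecreasing, and let $A\subset\Z$ be
  finite.
  \begin{enumerate}
  \item There is a measure $\mu$ on $A$ with $\mu(A)\ge C_\psi(A)$ and
    $\mu(J)\le\psi(|J|)$ for all intervals $J$.
  \item If all atoms of a measure $\mu$ on $A$ are at most $\rho$,
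    there is $A'\subset A$ with $\rho|A'|\ge\mu(A)$ and
    $\rho|A'\cap J|\le\mu(J)+\rho$ for all intervals $J$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Among the measures on $A$ with $\mu(J)\le\psi(|J|)$, take one of
  maximal mass. Only intervals within the convex hull of $A$
  matter. Each point of $A$ lies in an interval that is tight, meaning
  $\mu(J)=\psi(|J|)$. If tight intervals $J$ and $J'$ intersect then,
  by concavity,
  \begin{align}
    \mu(J\cup J')\ge\psi(|J|)+\psi(|J'|)-\psi(|J\cap J'|)
    \ge\psi(|J\cup J'|).
  \end{align}
  So the maximal tight intervals are disjoint and cover $A$, which
  gives claim 1. For claim 2, let $A'$ be the set of points where
  $t\mapsto\lceil\mu((-\infty,t])/\rho\rceil$ increases.
\end{proof}

\subsubsection{Joint entropy}

We begin with the upper bound for the block entropy.

\begin{theorem}
  \label{theoUpper}
  We have $H_X(t)\le(1+1/k)L_k(t)$ for all $k\ge b$ and $t\ge 1$.
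  Consequently, $\limsup_{t\to\infty}H_X(t)/\varphi(t)\le1$.
\end{theorem}
\begin{proof}
  The case $k=b$ is trivial. For $k>b$, inequality (\ref{Single}),
  Lemma \ref{lemCoupling}, and $p_k\ge k^{-a}$ give
  $P(Z^{(k)}_0=1)\le(1+k^{-2})p_k$. By concavity of $\eta$, a bit of
  layer $k$ has entropy at most $(1+k^{-2})(1+2k^{-2})c_k$. A block of
  $X$ of length $t$ is a function of $t+2R_k$ such bits. Now we apply
  claims 2 and 3 of Lemma \ref{lemParameters}.
\end{proof}

The next theorem yields (\ref{Main}) for $b\ge2/\epsilon$.

\begin{theorem}
  \label{theoAllSets}
  For every finite $A\subset\Z$ we have
  \begin{align}
    \frac{b-1}{b+1}\,C_{H_X}(A)\le H(X_A)\le C_{H_X}(A).
  \end{align}
\end{theorem}
\begin{proof}
  The function $\psi:=\min_{k\ge b}L_k$ is concave and $\psi(1)\le 1$.
  For each $t$ we have $\psi(t)=t$ or $\psi(t)\ge b$. Lemma
  \ref{lemFrostman} with $\rho=1$ gives $A'\subset A$ such that
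  $|A'|\ge C_\psi(A)$ and
  \begin{align}
    \label{Spread}
    |A'\cap J|\le\min\{|J|,\psi(|J|)+1\}\le(1+1/b)\psi(|J|)
  \end{align}
  for all intervals $J$.

  Fix $\sigma$ and consider a battery $\T$ that prescribes the bottom
  bits on $A'+\sigma$. Each test has weight $1$. For a given $M$, apply
  Lemma \ref{lemTents} to $T=M$, noting that bottom cells shade
  nothing. The shaded tests lie in the bottom traces of the tents. A
  tent with the bottom trace $J$ costs at least $\psi(|J|)$. By
  (\ref{Spread}), this is at least $b/(b+1)$ times the number of tests
  in $J$. Hence $\cut_K(\T)\ge|A'|b/(b+1)$.

  Theorem \ref{theoCut} now bounds the probability of every pattern of
  the refreshed bottom layer on $A'+\sigma$, and so it bounds the
  entropy from below. By Lemma \ref{lemCoupling} and (\ref{Transfer}),
  \begin{align}
    H(X_A)\ge H(X_{A'})
    \ge\Bigl(\frac{b}{b+1}-2^{1-b}-\eta(2^{-b})\Bigr)|A'|
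    \ge\frac{b-1}{b}\,C_\psi(A).
  \end{align}
  Finally, $H_X\le(1+1/b)\psi$ by Theorem \ref{theoUpper}.
\end{proof}

\subsubsection{Codings}

A \emph{coding} of $X$ is a process $Y_t=\Phi((X_{t+s})_{s\in\Z})$,
where $\Phi$ is a measurable function with countably many values. It
is nonconstant if $Y_0$ is not almost surely constant. A set is
\emph{$n$-thick} if it is a nonempty finite union of intervals of
length at least $n$.

Since $\varphi$ is subadditive, overlapping or adjacent intervals of a
cover can be merged. Therefore $C_\varphi(A)$ is attained by a cover
that does not split any run of $A$. For an $n$-thick set, all
intervals of such a cover have length at least $n$.

\begin{theorem}
  \label{theoCodings}
  Let $Y$ be a nonconstant coding of $X$ and let $\gamma>0$. If $n$ is
  large enough then, for all $n$-thick sets $A$,
  \begin{align}
    H(Y_A)\ge(1-\gamma)C_\varphi(A),\qquad
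    H(X_A)\le(1+\gamma)C_\varphi(A).
  \end{align}
  In particular, $\liminf_{t\to\infty}H_Y(t)/\varphi(t)\ge1$ and
  $\lim_{t\to\infty}H_X(t)/\varphi(t)=1$.
\end{theorem}
\begin{proof}
  The second inequality follows from Theorem \ref{theoUpper} and the
  remark above. Process $X$ is nonconstant by (\ref{Single}) and Lemma
  \ref{lemCoupling}, so the first inequality applies to $Y=X$. It
  remains to prove that inequality. Merging letters, we may assume
  that $Y$ is binary.

  \emph{Choice of constants.} Fix $\rho\in(0,1)$ such that both values
  of $Y_0$ have probability less than $2^{-\rho}$. Let $\delta>0$ be
  small. Choose $Y'_t=f(X_{t-\ell},\ldots,X_{t+\ell})$ that has the
  same property and satisfies $P(Y_0\ne Y'_0)\le\delta$. Next, choose
  $k>b$ in the subsequence that defines $P$ so large that, with
  $d:=\ell+R_k+s_k$,
  \begin{align}
    2\ell+1\le k,\quad
    \max_yP_k(Y'_0=y)\le2^{-\rho},\quad
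    (2d+1)2^{-k}\le\delta,\quad
    k^8/8\ge1/\delta.
  \end{align}
  Put $W:=(2d+m_k)/\delta$. Choose an integer $n'$ with
  $\varphi(n')/n'\le\rho/(W+1)$, and let $n\ge n'+n'/\delta$.

  \emph{A sparse subset.} For an $n$-thick set $A$, the set
  $A_0:=\{t:[t,t+n')\subset A\}$ is $(n'/\delta)$-thick. Extending each
  interval of its optimal cover by $n'$ sites to the right, we cover
  $A$. Hence $C_\varphi(A)\le(1+\delta)C_\varphi(A_0)$.

  Take the measure of Lemma \ref{lemFrostman} for $\varphi$ and $A_0$,
  and let $\mu$ be the average of its translates by
  $0,\ldots,n'-1$. Then $\mu$ is supported on $A$, it satisfies
  $\mu(J)\le\varphi(|J|)$, and its atoms are at most
  $\rho/(W+1)$. Rounding gives $A'\subset A$ such that
  \begin{align}
    \label{Rounded}
    \rho|A'|\ge\frac{C_\varphi(A)}{1+\delta},\qquad
    \rho|A'\cap J|\le\varphi(|J|)+1.
  \end{align}
  An interval $J$ with two points of $A'$ has $\mu(J)\ge\rho$. So the
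  points of $A'$ are at least $W$ apart.

  \emph{The cut.} Let $K\ge k$. Let $\tilde Y_t$ be computed from the
  refreshed layer $k$ in the same way as $Y'_t$ is computed from the
  true one. Let $A''$ be the set of $t\in A'+\sigma$ such that
  $[t-d,t+d]$ lies in one $k$-segment. Then
  $\mean|A''|\ge(1-\delta)|A'|$. Prescribing $\tilde Y_t$ for
  $t\in A''$ gives a battery $\T$ of tests (T3), each of weight at
  least $\rho$.

  Given $M$, apply Lemma \ref{lemTents} to $T=M$, noting that the
  supports do not affect the shading at level $k$. Consider a tent of
  height $j>k$ with a nonempty trace on layer $k$. Let $J$ be this
  trace enlarged by $d$ sites at each end. The positions of all shaded
  tests lie in such intervals $J$. The cost of the tent is
  \begin{align}
    v=c_j(|J|-2d-m_k+m_j)\ge c_j(m_j-m_{j-1})\ge c_js_j\ge1/\delta.
  \end{align}
  If $J$ contains two or more points of $A''$ then $|J|\ge W$, and so
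  \begin{align}
    v\ge L_j((1-\delta)|J|)\ge(1-\delta)\varphi(|J|).
  \end{align}
  In either case, using (\ref{Rounded}), we get
  $\rho|A''\cap J|\le v/(1-\delta)+\delta v\le v/(1-2\delta)$.
  Therefore $\cut_K(\T)\ge(1-2\delta)\rho|A''|$.

  \emph{The entropy.} As $2^{1-k}\le\delta$, Theorem \ref{theoCut}
  yields $H(\tilde Y_{A'+\sigma}|\sigma)\ge(\rho-4\delta)|A'|$. By
  Lemma \ref{lemCoupling}, bits $\tilde Y_{t+\sigma}$ and
  $Y'_{t+\sigma}$ differ with probability at most $\delta$. We apply
  (\ref{Transfer}), pass to the limit $P$, and replace $Y'$ with $Y$
  in the same manner. The result is
  \begin{align}
    H(Y_A)\ge H(Y_{A'})\ge\bigl(\rho-4\delta-2\eta(\delta)\bigr)|A'|.
  \end{align}
  Since $\rho$ does not depend on $\delta$, the claim follows from
  (\ref{Rounded}).
\end{proof}

Consequently, two multilayer processes can be isomorphic only if the
ratio of their profiles tends to $1$. Within this class, both the
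Hilberg exponent $\beta$ and the amplitude $\lambda$ are isomorphism
invariants.

\subsubsection{Independence}

Theorem \ref{theoCodings} determines entropies up to a small relative
error. When the covering bound leaves room for independence, the
minimal cut can be found exactly, and the error becomes small in the
absolute sense.

\begin{theorem}
  \label{theoIndependence}
  Let $\theta:=1/(a+4)$. For every $\gamma>0$ there is $n$ such that
  (\ref{Independent}) holds for any number of disjoint intervals
  $I_1<\dots<I_\nu$ that have lengths at least $n$ and satisfy
  (\ref{Separated}).
\end{theorem}
\begin{proof}
  \emph{Choice of levels.} Put $n_l:=|I_l|$. Let $k=k_l$ minimize
  $(1+5/k)L_k(n_l)$ over $k>b$, and put $v_l:=(1+4k^{-2})L_k(n_l)$. We
  have
  \begin{align}
    \label{Levels}
    v_l<(1+\gamma)\varphi(n_l),\qquad
    v_l\le L_j(n_l)\quad\text{for all }j>k_l.
  \end{align}
  The first inequality holds for large $n$ by claim 3 of Lemma
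  \ref{lemParameters}. The second one follows from minimality, since
  $(1+5/k)/(1+5/(k+1))\ge1+4k^{-2}$. Taking $j=k_l+1$ and using
  $c_j\le c_{k_l}$, we also get
  $n_l\le k_l^2m_{k_l+1}/4\le k_l^{a+3}$.

  Fix $K\ge\max_lk_l$ and a value of $\sigma$, and translate all $I_l$
  by $\sigma$. Let $I_l^+$ be $I_l$ enlarged by $R_{k_l}$ sites at each
  end, and let $S_l$ be the union of $k_l$-cells that meet $I_l^+$. By
  claim 2 of Lemma \ref{lemParameters},
  \begin{align}
    \label{Sources}
    (1+3k_l^{-2})\capa(S_l)\le v_l,\qquad |S_l|\le k_l^{a+4}.
  \end{align}
  Sets $S_i$ and $S_j$ of the same level $k$ are disjoint for
  $i<j$. Otherwise we would have
  $\varphi(|I_{ij}|)\le L_k(|I_{ij}|)\le c_k(|S_i|+|S_j|)\le v_i+v_j$,
  contrary to (\ref{Separated}) and (\ref{Levels}).

  \emph{The cut.} Take any $M$ and consider the shading by $M$ together
  with all cells of all $S_l$. Let $S_l^*$ be the shaded part of
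  $S_l$. We claim that
  \begin{align}
    \label{NoGain}
    \capa(M)\ge\sum_l(1+3k_l^{-2})\capa(S_l^*).
  \end{align}
  The same shading is produced by the set $T$ that consists of $M$ and
  of the cells of all $S_l\setminus S_l^*$. Apply Lemma \ref{lemTents}
  to this $T$. Each $S_l$ lies in exactly one tent. The bottom trace of
  that tent contains $I_l$, because $2R_k\ge m_k$.

  Put $v'_l:=\capa(S_l)$ if $S_l^*$ is empty and $v'_l:=v_l$
  otherwise, so that $v'_l\le v_l$. Each tent costs at least the sum of
  $v'_l$ over the sets $S_l$ that it holds. There are three cases.
  \begin{itemize}
  \item The tent holds several sets, with extreme indices $i<j$. Then
    it costs at least $\varphi(|I_{ij}|)$, and we use (\ref{Separated})
    and (\ref{Levels}).
  \item It holds only $S_l$ and has height $j>k_l$. Then it costs at
    least $L_j(n_l)\ge v_l$.
  \item It holds only $S_l$ and has height $k_l$. Then $S_l^*$ is
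    empty and the cost is at least $\capa(S_l)$.
  \end{itemize}
  Thus $\capa(M)+\sum_l\capa(S_l\setminus S_l^*)\ge\sum_lv'_l$. The
  terms with empty $S_l^*$ cancel, and (\ref{Sources}) gives
  (\ref{NoGain}).

  Let $\T$ prescribe typical words on some of the cells of the sets
  $S_l$. By (\ref{Typical}) and (\ref{NoGain}), the total weight of its
  shaded tests never exceeds $\capa(M)$. Hence
  $\cut_K(\T)=\sum_{B\in\T}w(B)$.

  \emph{The entropy.} Let $y$ be a joint value of the refreshed layers
  $k_l$ on the sets $S_l$, and let $\pi$ be the product of the measures
  $\pi_{k_l}$ on these sets. Theorem \ref{theoCut}, applied to the
  cells on which $y$ is typical, gives
  \begin{align}
    \log\frac{\tilde P_K(y)}{\pi(y)}\le\sum_l|S_l|2^{1-k_l}
    -\sum_{\text{cells }u:\ y_u\text{ atypical}}\log\pi(y_u).
  \end{align}
  A $k$-cell is atypical with probability at most $2^{1-k^2}$ by
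  (\ref{Single}), and $-\log\pi(y_u)\le ks_k$. So the relative entropy
  of this joint law with respect to $\pi$ is at most
  $3\sum_l|S_l|2^{-k_l}$.

  Total correlation does not exceed the relative entropy with respect
  to any product measure, and it does not grow when its arguments are
  replaced with their functions. We restrict from $S_l$ to $I_l^+$,
  average over $\sigma$, and pass to the true network by Lemma
  \ref{lemCoupling} and (\ref{Transfer}). Since $X_{I_l}$ is a function
  of layer $k_l$ on $I_l^+$, we obtain
  \begin{align}
    \Delta(X_{I_1},\ldots,X_{I_\nu})
    \le\sum_lk_l^{a+4}\bigl(3\cdot2^{-k_l}+2\eta(2^{-k_l})\bigr)
    \le\sum_l2^{-k_l/2}.
  \end{align}
  Finally, $k_l/2\ge n_l^{1/(a+3)}/2\ge n_l^\theta$ for large $n$.
\end{proof}

\begin{theorem}
  \label{theoMixing}
  Process $X$ has zero entropy rate and is mixing of all orders.
\end{theorem}
\begin{proof}
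  The entropy rate is zero by Theorem \ref{theoUpper}. Consider $\nu$
  blocks of a fixed length whose starting points are at least $t$
  apart. Extend them to length $n=\lfloor t^{\alpha/2}\rfloor$. For
  large $t$ we have
  $\varphi(t)\ge t^\alpha\ge2\nu n\varphi(1)\ge2\nu\varphi(n)$, so
  (\ref{Separated}) holds with $\gamma=1$. The total correlation is
  then at most $\nu2^{-n^\theta}$. By Pinsker's inequality, the joint
  law of the blocks approaches the product of the marginals as
  $t\to\infty$. Approximation by cylinder sets completes the proof.
\end{proof}

\subsection{Examples}

\subsubsection{Equally spaced blocks}

We can now say how much dependence between long blocks is forced by
Hilberg's law with zero entropy rate.

\begin{theorem}
  \label{theoBlocks}
  Let $\varphi(t)=\lambda t^\beta$ with $\lambda>0$ and $0<\beta<1$.
  Fix $\nu\ge2$ and $g\ge0$. Let $\Delta_t$ be the total correlation of
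  $\nu$ blocks of length $t$ separated by gaps $\lfloor gt\rfloor$.
  \begin{enumerate}
  \item Every stationary process $Y$ with $H_Y(t)/\varphi(t)\to1$
    satisfies
    \begin{align}
      \label{Forced}
      \liminf_{t\to\infty}\frac{\Delta_t}{\lambda t^\beta}
      \ge\max\bigl\{0,\ \nu-(\nu+(\nu-1)g)^\beta\bigr\}.
    \end{align}
  \item For the multilayer process, the limit exists and equals the
    right-hand side.
  \item The right-hand side is positive if and only if
    $g<g_\nu:=(\nu^{1/\beta}-\nu)/(\nu-1)$. For $g>g_\nu$, the
    multilayer process has $\Delta_t\le\nu2^{-t^\theta}$ for all large
    $t$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Covering $i$ consecutive blocks by one interval costs
  $(G(i)+o(1))\lambda t^\beta$, where $G(i):=(i+(i-1)g)^\beta$ is
  concave for $i\ge1$ and $G(1)=1$. For a partition of the blocks into
  $p$ groups, the sum of the values of $G$ is at least
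  $p-1+G(\nu-p+1)$. This expression is concave in $p$, so it is
  smallest at $p=1$ or $p=\nu$. Hence the union of the blocks has the
  content $(\min\{\nu,G(\nu)\}+o(1))\lambda t^\beta$.

  Claim 1 follows from (\ref{Covering}) and claim 2 from Theorem
  \ref{theoCodings}. For $i\ge2$, the difference $G(i)-i$ has the sign
  of $g-g_i$, and $g_i$ increases with $i$. So for $g>g_\nu$, condition
  (\ref{Separated}) holds with some $\gamma>0$ for all large $t$, and
  Theorem \ref{theoIndependence} gives claim 3.
\end{proof}

For Hilberg's value $\beta=1/2$ we get $g_\nu=\nu$. Thus two blocks of
length $t$ with a gap of $1.99t$ share information of order $\sqrt t$
in every source with this profile. With a gap of $2.01t$, the shared
information can be stretched exponentially small.

\subsubsection{Sparse samples}

A source of zero entropy rate can still produce information at a
positive rate when it is sampled sparsely. The content says exactly
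when this is possible.

\begin{theorem}
  \label{theoSparse}
  Let $\varphi$ be a profile, let $t_1<t_2<\dots$ be integers, and put
  $A_n:=\{t_1,\ldots,t_n\}$. The following conditions are equivalent.
  \begin{enumerate}
  \item Some stationary process $Y$ with $H_Y(t)=O(\varphi(t))$ has
    $\liminf_n H(Y_{A_n})/n>0$.
  \item We have $\liminf_n C_\varphi(A_n)/n>0$.
  \item The multilayer process has $\liminf_n H(X_{A_n})/n>0$.
  \end{enumerate}
\end{theorem}
\begin{proof}
  Condition 1 implies 2 by (\ref{Covering}). By Theorem
  \ref{theoCodings}, the ratio $H_X/\varphi$ is bounded away from zero
  and infinity on the positive integers. Hence 2 implies 3 by Theorem
  \ref{theoAllSets}, and 3 implies 1.
\end{proof}

For instance, an interval of length $t$ contains at most $2\sqrt t$
perfect squares. So the multilayer process with $\varphi(t)=\sqrt t$
has a positive entropy rate along the squares.

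\section{Conclusion}
\label{secConclusion}

For a sublinear block entropy that grows at least like a power, the
covering bound is, to the leading order, the only upper bound on joint
entropies. One multilayer process nearly attains it on all finite
sets. This provides a mixing source with Hilberg's law and zero entropy
rate, as requested in \cite{Debowski23}, and it determines how early
the long blocks of such a source can become independent. In
particular, Hilberg's law alone does not imply that two samples of
equal length share any appreciable information once the gap between
them exceeds a constant multiple of that length.

The construction has limitations. The tables are random rather than
explicit, and they are too large for simulation with our parameters.
At the critical gap, we show only that the total correlation is
$o(t^\beta)$. We have not treated profiles that grow more slowly than
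every power. Nor have we treated the power-law correction to a positive
entropy rate, which requires an additive rather than a relative
precision. Finally, we do not know whether $\epsilon=0$ is attainable
in (\ref{Main}) for any profile.

\end{document}
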